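\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}[section]

\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\anc}{\prec_{\mathit{ANC}}}
\newcommand{\ex}{\sqsubseteq_{\R}}

\begin{document}

\title{\Large\bf Characterizing Termination of General Logic Programs\\
with Relations between Subterms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite derivations of general logic programs are characterized by chains of
subgoals, each embedded in the next. We determine which relations between
subterms these embeddings can be required to respect. Fix a finite set of
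renaming-invariant relations on terms, called tests, and require that every
test which fails on subterms of an ancestor subgoal also fail on their images
in the descendant. We prove that this characterizes infinite generalized
SLDNF-derivations if and only if every test has semi-ladders of bounded order
over each finite signature. Equality of subterms, term equations and
polynomial equations between norms qualify; disequality, unifiability and size
comparison do not. The result strengthens the characterizations by loop goals
and by homeomorphic embedding. It replaces the characterization by expanded
variants of Shen, Yuan and You, to which we give a one-clause counterexample.
For decidable qualifying tests and non-floundering concrete queries, it yields
a termination check that always halts and never accepts a non-terminating
query.
\end{abstract}

\section{Introduction}

A logic program can be a correct description of its problem and still run
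forever on a simple query. Since termination is undecidable, most analyzers
look for sufficient conditions in the program text, such as a level mapping
that decreases along recursive calls; see the survey \cite{DD94}. The dynamic
approach instead runs the query and watches for a pattern that every infinite
derivation must show. A more specific pattern is shown by fewer finite
derivations. The basic question for this approach is therefore how specific
the pattern can be.

Shen, Yuan and You \cite{SYY00} proposed a pattern based on \emph{expanded
variants}. Their principal theorem asserts that every infinite generalized
SLDNF-derivation has an infinite chain of ancestor subgoals in which each
member is the previous one with its variables renamed and some terms grown.
Shen et al.\ \cite{SYYSY03} later turned to \emph{loop goals}, which compare
the symbol strings of two atoms by Higman's lemma \cite{Hig52}. Loop goals
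underlie the termination predictor of Shen, De Schreye and Voets \cite{SDV09}.
Kruskal's theorem \cite{Kru60} gives the finer pattern of \emph{homeomorphic
embedding}, which Leuschel \cite{Leu98} refined for atoms with variables.

Two observations lead to the present work.

\begin{enumerate}
\item
Expanded variants ask for too much. They keep every equality between
variables, and for this reason the principal theorem of \cite{SYY00} fails on
a program with one clause (Example~\ref{eg-counter}).

\item
Loop goals and homeomorphic embedding ask for too little. They ignore how the
subterms of one atom are related to each other. Yet a program often stops
because such a relation has become true, as when a counter reaches its bound.
\end{enumerate}

We therefore add to the embedding a finite set $\R$ of renaming-invariant
relations on terms, called \emph{tests}. An atom $B$ is an
\emph{$\R$-expansion} of $A$ if $A$ embeds in $B$ so that each test failing on
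a tuple of subterms of $A$ also fails on the image tuple
(Definition~\ref{def-exp}). All tuples are constrained, at any depth and any
distance from each other.

Our principal result, Theorem~\ref{th-main}, says that $\R$-expansions
characterize the infinite derivations of all general logic programs exactly
when every test in $\R$ is \emph{equational}. This means that a certain
triangular configuration, the semi-ladder, has bounded order over each finite
signature. For $\R=\emptyset$ the theorem already implies the
characterizations by loop goals and by homeomorphic embedding. For $\R=\{=\}$
it adds that distinct subterms, and in particular distinct variables, remain
distinct. The conditions of \cite{SYY00} on sizes and on repeated clauses are
retained. The main step is an extension of Kruskal's theorem to trees whose
nodes carry values constrained by equational relations
(Theorem~\ref{th-tree}).

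Section~2 recalls generalized SLDNF-trees, and Section~3 proves the
characterization. Section~4 derives a termination check. We show that it is
exact at every depth bound on a class of positive programs for which no fixed
depth bound makes the earlier patterns exact. Section~5 discusses related work
and Section~6 concludes.

\subsection{Preliminary}

We use the terminology of \cite{Llo87}. A (general) logic program is a finite
set of clauses $A\leftarrow L_1,\dots,L_n$, where $A$ is an atom and the $L_i$
are literals. It is \emph{positive} if it has no negative literals. A top goal
consists of one atom, and the left-most subgoal is always selected. As in
\cite{SYY00}, queries are assumed not to flounder, so selected negative
subgoals are ground.

Constants count as function symbols, and predicate symbols are distinct from
function symbols. For a finite set $\Sigma$ of function symbols, $T(\Sigma)$
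is the set of terms built from $\Sigma$ and variables. The set $\Pos(A)$ of
\emph{positions} of a term or atom $A$ consists of strings of positive
integers: $\varepsilon$ is the root, and $\pi k$ is the $k$-th child of $\pi$.
We write $A|_\pi$ for the subterm at $\pi$, $A[k]$ for the $k$-th argument, and
$|A|$ for the number of positions. A bar denotes a tuple.

We use Ramsey's theorem in the following form. If the pairs of elements of an
infinite set are coloured with finitely many colours, then all pairs from some
infinite subset have the same colour.

\section{Generalized SLDNF-Trees}

The following notions are from \cite{SYY00,SYYSY03}.

\begin{definition}
The \emph{generalized SLDNF-tree} $GT_{G_0}$ of a program $P$ and a top goal
$G_0$ has root $G_0$. A node with goal $\leftarrow L_1,\dots,L_m$, $m\geq1$,
is expanded as follows.
\begin{enumerate}
\item
If $L_1$ is positive, then each renamed clause $H\leftarrow B_1,\dots,B_n$
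whose head unifies with $L_1$, with mgu $\theta$, gives a child
$\leftarrow(B_1,\dots,B_n,L_2,\dots,L_m)\theta$. The \emph{ancestors} of each
$B_i\theta$ are this occurrence of $L_1$ and its ancestors.
\item
If $L_1=\neg A$, then an edge leads to the root $\leftarrow A$ of a subsidiary
tree, where $A$ has the ancestors of $L_1$. The subsidiary tree is built
depth-first and stops at its first success leaf. If it fails finitely, the
node also has the child $\leftarrow L_2,\dots,L_m$.
\end{enumerate}
In both cases $L_2,\dots,L_m$ keep their ancestors. A \emph{generalized
SLDNF-derivation}, or simply a derivation, is a path that starts at the root.
It may enter subsidiary trees.
\end{definition}

We denote the nodes of a derivation by $N_0,N_1,\dots$ and the subgoal selected
at $N_i$ by $L^1_i$. We write $L^1_i\anc L^1_j$ if the former is an ancestor of
the latter. This relation is transitive. An \emph{ancestor chain} is a
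sequence of nodes with positive selected subgoals, each subgoal an ancestor of
the next. The next lemma is \cite[Lemma~3.8]{SYYSY03}; we include a proof.

\begin{lemma}\label{lem-chain}
Every infinite derivation has an infinite ancestor chain.
\end{lemma}

\begin{proof}
A step on a negative subgoal either shortens the goal or leads to a goal
consisting of one atom. So infinitely many nodes of the derivation select a
positive subgoal. Join each of them, other than $N_0$, to the node of its most
recent ancestor. This gives an infinite tree with root $N_0$. Each literal
introduced by a resolution step is selected at most once along the derivation.
Hence a node of this tree has at most as many children as there are body
literals in the clause applied at it. K\"onig's lemma gives an infinite
branch.
\end{proof}

\section{Characterizing an Infinite Generalized SLDNF-Derivation}

In \cite{SYY00}, $B$ is called an expanded variant of $A$ if, after a renaming
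of variables, $B$ results from $A$ by replacing some subterms $u$ by terms
$f(\dots,u,\dots)$. Theorem~3.4 of that paper asserts that every infinite
derivation has an infinite ancestor chain in which each subgoal is an expanded
variant of the previous one. This is not so, even if $u$ may lie at any depth
in its replacement and replacements may be iterated.

\begin{example}\label{eg-counter}
Consider the program
\[
P_1:\qquad p(X,L,Y)\leftarrow p(Z,[e(Z,X)|L],Y).
\]
The tree for $\leftarrow p(X_0,[\,],X_0)$ is a single infinite derivation. Up
to renaming, its $n$-th subgoal is
\[
A_n=p(X_n,[e(X_n,X_{n-1}),\dots,e(X_1,X_0)],X_0).
\]
Suppose $A_m$ is an expanded variant of $A_n$, and let $\sigma$ send the
variables of $A_n$ to the corresponding variables of $A_m$. In $A_m$, the first
and third arguments of $p$ and both arguments of each $e$ are variables, so
nothing has grown at these places. Hence $X_0\sigma=X_0$, $X_n\sigma=X_m$, and
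each $e(X_i,X_{i-1})\sigma$ with $1\leq i\leq n$ occurs in $A_m$. Induction on
$i$ gives $X_i\sigma=X_i$, so $m=n$.

Thus no subgoal is an expanded variant of another. In particular,
Algorithm~4.1 of \cite{SYY00} does not halt on this input.
\end{example}

We now define the relation that takes the place of expanded variants. The
\emph{label} of a position $\pi$ in an atom records the symbol at $\pi$, with
all variables regarded as one symbol. If $\pi=\pi'k$, the label also records
$k$ and the symbol at $\pi'$.

\begin{definition}
An \emph{embedding} of a labelled ordered tree $s$ into another such tree $t$
is a map $h:\Pos(s)\to\Pos(t)$ such that
\begin{enumerate}
\item[(E1)] $\pi$ and $h(\pi)$ have the same label, and
\item[(E2)] $h(\pi)k$ is a prefix of $h(\pi k)$ whenever $\pi k\in\Pos(s)$.
\end{enumerate}
\end{definition}

\begin{definition}\label{def-exp}
A \emph{test} is a relation on terms, of any finite positive arity, that is
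invariant under simultaneous bijective renaming of variables. Let $\R$ be a
finite set of tests. An atom $B$ is an \emph{$\R$-expansion} of an atom $A$,
written $A\ex B$, if there is an embedding $h$ of $A$ into $B$ such that
\begin{enumerate}
\item[(E3)] for every $R\in\R$, of arity $k$ say, and all non-root positions
$\pi_1,\dots,\pi_k$ of $A$,
\[
R(B|_{h(\pi_1)},\dots,B|_{h(\pi_k)})\ \Longrightarrow\
R(A|_{\pi_1},\dots,A|_{\pi_k}).
\]
\end{enumerate}
\end{definition}

The relation $\ex$ is reflexive and transitive, and it is unaffected by
renaming either atom. By (E2), an embedding is injective and preserves the
lexicographic order of positions. So $A\ex B$ implies that $A$ is
homeomorphically embedded in $B$. It also implies that the symbol string of
$A$ is a subsequence of that of $B$, which is the condition defining loop
goals in \cite{SYYSY03}.

If equality belongs to $\R$, then by (E3) the assignment
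$B|_{h(\pi)}\mapsto A|_\pi$ is a well-defined function. On variables it gives
a substitution $\rho$ of variables for variables such that $A$ embeds in
$B\rho$ with every variable matched to itself. Thus the renaming in an
expanded variant is relaxed to a map that may merge variables of the
descendant. In Example~\ref{eg-counter} we have $A_n\sqsubseteq_{\{=\}}A_m$
for $1\leq n<m$: send the $n$ list cells of $A_n$ to the first $n$ list cells
of $A_m$.

The tests that can be used are singled out by the next definition. The notion
is Srour's notion of an equation \cite{PS84}, and the term semi-ladder is from
\cite{FPST18}.

\begin{definition}
A \emph{split} of a relation $R$ divides its argument places into two
non-empty groups; we then write $R(\bar x;\bar y)$. A \emph{semi-ladder of
order $n$} for the split consists of tuples $\bar a_1,\dots,\bar a_n$ and
$\bar b_1,\dots,\bar b_n$ such that
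\[
R(\bar a_j;\bar b_i)\ \text{ for all } i<j,
\qquad
\neg R(\bar a_i;\bar b_i)\ \text{ for all } i.
\]
The relation is \emph{equational on a set $M$} if, for every split, the
semi-ladders with entries in $M$ have bounded order. A test is
\emph{equational} if it is equational on $T(\Sigma)$ for every finite
$\Sigma$.
\end{definition}

\begin{example}\label{eg-tests}
Unary tests have no splits and are equational. So are tests of the following
forms.
\begin{enumerate}
\item
$q(\varphi_1(u_1),\dots,\varphi_k(u_k))=0$, where $q$ is a polynomial over a
field $K$ and the $\varphi_i$ are arbitrary maps from terms to $K^m$. For a
given split, the left side has the form
$\sum_{r=1}^{c}\alpha_r(\bar x)\beta_r(\bar y)$, where $c$ is the number of
monomials of $q$. Its matrix of values on a semi-ladder therefore has rank at
most $c$. This matrix is triangular with non-zero diagonal, so the order is at
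most $c$.

This covers equations between norms, such as $|u|+|v|=|w|$. By numbering the
equivalence classes, it also covers equality, being variants, and having the
same set of variables.

\item
$t(u_1,\dots,u_k)=t'(u_1,\dots,u_k)$, where $t$ and $t'$ are fixed terms in
$k$ variables. Number all variables and function symbols injectively. Code a
term by the number of its root symbol and the codes of its arguments, combined
by Cantor's pairing polynomial. The coding is injective, and it turns the test
into one of the first form.

\item
A binary test that, for some $m$, contains no product $U\times V$ with
$|U|=|V|=m$. The $a_i$ of a semi-ladder are pairwise distinct, and so are the
$b_i$. A semi-ladder of order $2m$ would thus give such a product.
\end{enumerate}
The tests $u\neq v$, $|u|>|v|$ and ``$v$ is a proper subterm of $u$'' are not
equational: take $a_i=b_i=s^i(0)$. Neither are ``$u$ unifies with $v$'' and
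``$u$ is an instance of $v$'': take $a_i=s^i(0)$ and $b_i=s^{i+1}(X)$.
\end{example}

The combinatorial core of the characterization does not depend on the values
being terms. Fix a non-empty set $M$, a finite set $\R$ of relations on $M$,
and a finite set of labels, each with an arity. A \emph{data tree} $t$ is a
finite ordered tree over these labels, respecting arities, together with a
value $t(\pi)\in M$ at each position $\pi$.

Call a set $Z\subseteq M\times M$ \emph{safe} if
\[
R(y_1,\dots,y_k)\Longrightarrow R(x_1,\dots,x_k)
\]
for all $R\in\R$ and all $(x_1,y_1),\dots,(x_k,y_k)\in Z$. Subsets of safe
sets are safe. For an embedding $h$ of a data tree $s$ into a data tree $t$,
put
\[
Z_h=\{(s(\pi),t(h(\pi))):\pi\in\Pos(s)\}.
\]
Here $h$ need not send the root to the root.

\begin{theorem}\label{th-tree}
Suppose that every relation in the finite set $\R$ is equational on $M$. Then
for every infinite sequence $t_0,t_1,\dots$ of data trees there are $i<j$ and
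an embedding $h$ of $t_i$ into $t_j$ such that $Z_h$ is safe.
\end{theorem}

We shall use the minimal bad sequence argument of Nash-Williams \cite{NW63}.
That argument embeds the immediate subtrees separately and then combines the
embeddings. This step fails here, because a union of safe sets need not be
safe. We therefore carry a growing set of parameters along the sequence. Once
one subtree has been embedded, its values become parameters which the
embeddings of the other subtrees must respect. Four lemmas are needed.

Fix $\ell\geq1$ such that no split of a relation in $\R$ has a semi-ladder of
order $\ell$ in $M$. The first lemma is the standard finite basis property of
equations (cf.\ \cite{PS84,FPST18}).

\begin{lemma}\label{lem-basis}
Let $R(\bar x;\bar y)$ be a split of some $R\in\R$, and let $S$ be a non-empty
set of $\bar x$-tuples over $M$. There are $\bar c_1,\dots,\bar c_\ell\in S$
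with the following property: if $\neg R(\bar a;\bar b)$ for some
$\bar a\in S$, then $\neg R(\bar c_r;\bar b)$ for some $r$.
\end{lemma}

\begin{proof}
For $r=1,2,\dots$, and for as long as possible, choose $\bar c_r\in S$ and
$\bar b_r$ such that $\neg R(\bar c_r;\bar b_r)$ and $R(\bar c_q;\bar b_r)$
for all $q<r$. Read backwards, the chosen tuples form a semi-ladder. So the
process stops after fewer than $\ell$ choices. The fact that no further choice
exists is the required property. Pad the list with elements of $S$.
\end{proof}

For each split, each $m$ with $0\leq m<\ell$, and all $\bar y$-tuples
$\bar b_1,\dots,\bar b_m$, put
\[
S(\bar b_1,\dots,\bar b_m)=\{\bar a: R(\bar a;\bar b_q)\text{ for }q=1,\dots,m\}.
\]
If this set is non-empty, let $w_r(\bar b_1,\dots,\bar b_m)$, for
$r=1,\dots,\ell$, be elements of it as in Lemma~\ref{lem-basis}. If it is
empty, let them be arbitrary $\bar x$-tuples. The coordinates of the maps
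$w_r$, over all splits and all $m$, form a finite set $W$ of operations on $M$.
Those with $m=0$ are constants.

A \emph{thread} is a function $b:\N\to M$. Operations act on threads
pointwise. For a finite set $F$ of threads, let $F^+$ consist of $F$ and all
results of applying one operation of $W$ to members of $F$. This set is
finite, and it contains the constants of $W$ as constant threads. For $i<j$
put
\[
F[i,j]=\{(b(i),b(j)):b\in F\}.
\]

\begin{definition}
A \emph{frame} is a family $(F_i)_{i\in I}$ of finite sets of threads, with
$I\subseteq\N$ infinite, such that for all $i<j$ in $I$
\begin{enumerate}
\item[(F1)] $F_i[i,j]$ is safe, and
\item[(F2)] $F_i^+\subseteq F_j$.
\end{enumerate}
A frame $(F'_i)_{i\in I'}$ is a \emph{refinement} of it if $I'\subseteq I$ and
$F_i\subseteq F'_i$ for all $i\in I'$.
\end{definition}

Refinement is transitive, and the restriction of a frame to an infinite set of
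indices is a refinement.

\begin{lemma}\label{lem-safe}
Let $(F_i)_{i\in I}$ be a frame and $E$ a finite set of threads. There is an
infinite $J\subseteq I$ such that $(F_i\cup E)[i,j]$ is safe for all $i<j$ in
$J$.
\end{lemma}

\begin{proof}
Give one colour to the pairs $i<j$ for which $(F_i\cup E)[i,j]$ is safe. For
any other pair, choose $R\in\R$ and a tuple of threads from $F_i\cup E$ on
which $R$ is true at $j$ and false at $i$. Colour the pair by $R$, by the set
of places of the tuple that hold members of $E$, and by the threads in those
places. There are finitely many colours. Let $J$ be an infinite homogeneous
set, and suppose that its colour is of the second kind.

By (F1), some place holds a member of $E$. Not all places do: otherwise, for
$i<j<k$ in $J$, the same instance of $R$ would be both true and false at $j$.
So the colour determines a split $R(\bar x;\bar y)$ and a tuple $\bar z$ from
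$E$. For all $i<j$ in $J$ there is a tuple $\bar b$ from $F_i$ with
$\neg R(\bar z(i);\bar b(i))$ and $R(\bar z(j);\bar b(j))$.

For fixed $i$ there are only finitely many possible $\bar b$. Put
$i_0=\min J$. Repeated use of the pigeonhole principle gives indices
$i_0<i_1<i_2<\cdots$ in $J$ and tuples $\bar b_n$ from $F_{i_n}$, $n\geq1$,
such that
\begin{equation}\label{eq-z}
\neg R(\bar z(i_n);\bar b_n(i_n)),
\qquad
R(\bar z(i_m);\bar b_n(i_m))\ \text{ for all } m>n.
\end{equation}

Let $1\leq n\leq\ell$. By (\ref{eq-z}), the tuple $\bar z(i_n)$ belongs to
$S(\bar b_1(i_n),\dots,\bar b_{n-1}(i_n))$ and is not related to
$\bar b_n(i_n)$. By the choice of the maps $w_r$, there is an $r$ such that the
tuple of threads $\bar c_n=w_r(\bar b_1,\dots,\bar b_{n-1})$ satisfies
\[
\neg R(\bar c_n(i_n);\bar b_n(i_n)).
\]
By (F2), the entries of $\bar b_1,\dots,\bar b_{n-1}$ lie in $F_{i_{n-1}}$.
Hence the entries of $\bar c_n$ lie in $F_{i_{n-1}}^+\subseteq F_{i_n}$.

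Now evaluate all these threads at the single index $j=i_{\ell+1}$. Condition
(F1) for the pair $i_n<j$ gives
\[
\neg R(\bar c_n(j);\bar b_n(j))\qquad(1\leq n\leq\ell).
\]
By (\ref{eq-z}), the set $S(\bar b_1(j),\dots,\bar b_{n-1}(j))$ contains
$\bar z(j)$. Being non-empty, it also contains $\bar c_n(j)$. Therefore
\[
R(\bar c_n(j);\bar b_q(j))\qquad(1\leq q<n\leq\ell).
\]
This is a semi-ladder of order $\ell$, a contradiction.
\end{proof}

\begin{lemma}\label{lem-add}
For every finite set $E$ of threads, every frame $(F_i)_{i\in I}$ has a
refinement $(F'_i)_{i\in I'}$ with $E\subseteq F'_i$ for all $i\in I'$.
\end{lemma}

\begin{proof}
Put $J_0=I$ and $E_1=E$. For $n\geq1$, apply Lemma~\ref{lem-safe} to
$(F_i)_{i\in J_{n-1}}$ and $E_n$, obtaining an infinite $J\subseteq J_{n-1}$.
Put
\[
i_n=\min J,\qquad J_n=J\setminus\{i_n\},\qquad
F'_{i_n}=F_{i_n}\cup E_n,\qquad E_{n+1}=(F'_{i_n})^+.
\]
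For $n<m$ we have $i_m\in J_n$, which gives (F1). The sets $E_n$ increase, so
$(F'_{i_n})^+\subseteq E_m\subseteq F'_{i_m}$, which is (F2). Take
$I'=\{i_1,i_2,\dots\}$.
\end{proof}

A \emph{framed sequence} $(F_i,t_i)_{i\in I}$ is a frame together with a data
tree at each index. A pair $i<j$ in $I$ is \emph{good} if there is an embedding
$h$ of $t_i$ into $t_j$ such that $F_i[i,j]\cup Z_h$ is safe. The framed
sequence is \emph{bad} if it has no good pair.

A frame $(F_i)_{i\in I}$ \emph{absorbs} a family of data trees $u_i$ if, for
all $i<j$ in $I$, there is an embedding $h$ of $u_i$ into $u_j$ with
$Z_h\subseteq F_i[i,j]$. Every refinement of the frame then absorbs the family
too.

\begin{lemma}\label{lem-absorb}
Let $(F_i,u_i)_{i\in I}$ be a framed sequence. Suppose that
$(F'_i,u_i)_{i\in I'}$ has a good pair for every refinement
$(F'_i)_{i\in I'}$ of its frame. Then some refinement absorbs the $u_i$.
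\end{lemma}

\begin{proof}
Put $J_0=I$ and $E_1=\emptyset$. For $n\geq1$, Lemma~\ref{lem-add} gives a
refinement $(H_i)_{i\in K}$ of $(F_i)_{i\in J_{n-1}}$ with $E_n\subseteq H_i$
for all $i\in K$. By hypothesis, every infinite subset of $K$ contains a good
pair of $(H_i,u_i)_{i\in K}$. By Ramsey's theorem, all pairs from some infinite
$J\subseteq K$ are good.

Put $i_n=\min J$ and $J_n=J\setminus\{i_n\}$. For $j\in J_n$, let $h_j$ be an
embedding witnessing that $i_n<j$ is good. For each $\pi\in\Pos(u_{i_n})$
define a thread $b_\pi$ by
\[
b_\pi(i_n)=u_{i_n}(\pi),\qquad b_\pi(j)=u_j(h_j(\pi))\quad(j\in J_n),
\]
with arbitrary values elsewhere. Put
\[
F'_{i_n}=H_{i_n}\cup\{b_\pi:\pi\in\Pos(u_{i_n})\},\qquad
E_{n+1}=(F'_{i_n})^+.
\]
For $j\in J_n$ we then have
\[
F'_{i_n}[i_n,j]=H_{i_n}[i_n,j]\cup Z_{h_j}.
\]
This set is safe and contains $Z_{h_j}$. Since $i_m\in J_n$ for all $m>n$, the
sets $F'_{i_n}$ satisfy (F1) and the condition for absorption. They contain
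$F_{i_n}\cup E_n$, so (F2) follows as in Lemma~\ref{lem-add}, and they form a
refinement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-tree}]
The sets $F_0=\emptyset$ and $F_{i+1}=F_i^+$ contain only constant threads, so
they form a frame with index set $\N$. It is therefore enough to prove that no
framed sequence is bad.

Suppose that a bad one exists. Regard a framed sequence as the list of its
triples $(i,F_i,t_i)$ in increasing order of $i$. Choose triples one after
another so that the list chosen so far is an initial segment of some bad framed
sequence. At each step, take a triple whose tree has as few positions as
possible. Conditions (F1), (F2) and the absence of good pairs each concern two
triples at a time. Hence the resulting infinite list is itself a bad framed
sequence. Denote it by $(F_i,t_i)_{i\in I}$.

\smallskip
\noindent\emph{Claim.} If $(F'_i)_{i\in I'}$ refines $(F_i)_{i\in I}$, and
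$u_i$ is an immediate subtree of $t_i$ for each $i\in I'$, then
$(F'_i,u_i)_{i\in I'}$ has a good pair.

\smallskip
Suppose not, and let $k=\min I'$. Form the list of the triples $(i,F_i,t_i)$
with $i\in I$ and $i<k$, followed by the triples $(j,F'_j,u_j)$ with
$j\in I'$. We check that this is a bad framed sequence. Only pairs with
$i<k\leq j$ need attention. For such a pair $F_i[i,j]$ is safe, and
$F_i^+\subseteq F_j\subseteq F'_j$. An embedding $h$ of $t_i$ into $u_j$
yields an embedding of $t_i$ into $t_j$ with the same set $Z_h$, so the pair is
not good. The list is thus a bad framed sequence. Since $u_k$ is smaller than
$t_k$, this contradicts the choice of $(k,F_k,t_k)$ and proves the claim.

\smallskip
Restrict the frame to an infinite set of indices on which the roots of the
$t_i$ have the same label. Let $r\geq0$ be its arity, and let
$u_i^1,\dots,u_i^r$ be the immediate subtrees of $t_i$. By the claim we may
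apply Lemma~\ref{lem-absorb} $r$ times in succession. This gives a refinement
that absorbs each of the families $u_i^1,\dots,u_i^r$. Let $z$ be a thread
with $z(i)=t_i(\varepsilon)$ for $i\in I$. Lemma~\ref{lem-add} gives a further
refinement $(F'_i)_{i\in I'}$ all of whose sets contain $z$.

Take any $i<j$ in $I'$. For $q=1,\dots,r$ choose an embedding $h_q$ of $u_i^q$
into $u_j^q$ with $Z_{h_q}\subseteq F'_i[i,j]$. Define
$h(\varepsilon)=\varepsilon$ and $h(q\pi)=q\,h_q(\pi)$. Then $h$ embeds $t_i$
into $t_j$, and
\[
F_i[i,j]\cup Z_h\subseteq F'_i[i,j].
\]
The right side is safe by (F1). So $i<j$ is a good pair of
$(F_i,t_i)_{i\in I}$, a contradiction.
\end{proof}

The next theorem shows that a test which is not equational cannot be used. Its
construction, like Example~\ref{eg-counter}, adapts the familiar antichain of
paths with marked ends (see, e.g., \cite{Din92}).

\begin{theorem}\label{th-nec}
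Let $\R$ contain a test $R$ that is not equational. Then some positive program
and top goal have an infinite derivation with no infinite ancestor chain in
which each subgoal is an $\R$-expansion of the previous one. If $R$ is
decidable, this can be arranged to be the only infinite derivation in the tree.
\end{theorem}

\begin{proof}
There are a finite $\Sigma$ and a split $R(\bar x;\bar y)$ that has, for every
$n\geq1$, a semi-ladder
$\bar a^n_1,\dots,\bar a^n_n,\bar b^n_1,\dots,\bar b^n_n$ in $T(\Sigma)$. Take
new function symbols $c,e,o$ of suitable arities and put
\[
T_n=c\bigl(\bar b^n_1,\
e(\bar a^n_1,\bar b^n_2,\,e(\bar a^n_2,\bar b^n_3,\dots
e(\bar a^n_{n-1},\bar b^n_n,o)\dots)),\ \bar a^n_n\bigr),
\qquad A_n=p(s^n(0),T_n).
\]
The term $T_n$ has $n-1$ occurrences of $e$.

We show that $A_n\ex A_m$ implies $m\leq n$. Let $h$ be a witnessing embedding.
It sends $c$ to $c$, and it sends the $i$-th occurrence of $e$ to, say, the
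$\phi(i)$-th. Put $\phi(0)=0$ and $\phi(n)=m$.

Suppose that $\pi$ carries $c$ or $e$ and that $\pi k$ holds an entry of the
semi-ladder. By (E2), $h(\pi k)$ lies in the subterm at $h(\pi)k$, which
contains neither $c$ nor $e$. By (E1), the parent of $h(\pi k)$ carries $c$ or
$e$. Hence $h(\pi k)=h(\pi)k$. It follows that, for $1\leq i\leq n$, the
embedding sends $\bar a^n_i$ to $\bar a^m_{\phi(i)}$ and $\bar b^n_i$ to
$\bar b^m_{\phi(i-1)+1}$. Since $\neg R(\bar a^n_i;\bar b^n_i)$, condition (E3)
gives
\[
\neg R\bigl(\bar a^m_{\phi(i)};\bar b^m_{\phi(i-1)+1}\bigr).
\]
By the definition of a semi-ladder, $\phi(i)\leq\phi(i-1)+1$. Summing over $i$
gives $m\leq n$.

It remains to produce the $A_n$ in a derivation. Take another new symbol $v$
and the following program, which has one instance of the third clause for each
$f\in\Sigma\cup\{c,e,o\}$:
\[
\begin{array}{l}
p(N,X)\leftarrow \mathit{code}(N,C),\ \mathit{dec}(C,V,Y),\ p(s(N),Y).\\[2pt]
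\mathit{dec}(v(I),V,X)\leftarrow \mathit{nth}(I,V,X).\\[2pt]
\mathit{dec}(f(C_1,\dots,C_r),V,f(X_1,\dots,X_r))\leftarrow
  \mathit{dec}(C_1,V,X_1),\dots,\mathit{dec}(C_r,V,X_r).\\[2pt]
\mathit{nth}(0,[X|V],X).\\[2pt]
\mathit{nth}(s(I),[Y|V],X)\leftarrow \mathit{nth}(I,V,X).\\[2pt]
\mathit{code}(N,C).
\end{array}
\]
Let $\widehat T_n$ be the ground term obtained from $T_n$ by replacing its
$i$-th variable by $v(s^i(0))$. The goal
$\leftarrow\mathit{dec}(\widehat T_n,V,Y)$ has a finite tree with exactly one
refutation, and this binds $Y$ to a variant of $T_n$. The same sequence of
clauses refutes $\leftarrow\mathit{dec}(C,V,Y)$ and again binds $Y$ to a
variant of $T_n$.

So $\leftarrow p(0,0)$ has an infinite derivation whose selected $p$-subgoals
after the first are variants of $A_1,A_2,\dots$. Every selected subgoal with
another predicate has only finitely many descendants on it. An infinite
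ancestor chain must therefore consist of $p$-subgoals, and we have seen that
$A_n\ex A_m$ fails whenever $n<m$.

If $R$ is decidable, the semi-ladders can be found by exhaustive search, so we
may take $n\mapsto\widehat T_{n+1}$ to be computable. Replace the fact for
$\mathit{code}$ by positive clauses simulating a deterministic Turing machine
for this function, in the standard way \cite{Tar77}. Then
$\leftarrow\mathit{code}(s^n(0),C)$ has a finite tree with one refutation,
which binds $C$ to $\widehat T_{n+1}$. The tree for $\leftarrow p(0,0)$ now has
exactly one infinite derivation, and the same argument applies to it.
\end{proof}

We can now state the principal result.

\begin{theorem}\label{th-main}
For a finite set $\R$ of tests, the following are equivalent.
\begin{enumerate}
\item[(a)]
Every test in $\R$ is equational.
\item[(b)]
For every general logic program and top goal, a generalized SLDNF-derivation is
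infinite if and only if it has nodes $N_{g_1},N_{g_2},\dots$, with
$g_1<g_2<\cdots$, such that:
\begin{enumerate}
\item[1.]
$L^1_{g_j}\anc L^1_{g_k}$ and $L^1_{g_j}\ex L^1_{g_k}$ for all $j<k$;
\item[2.]
either all $L^1_{g_j}$ are variants of each other, or
$|L^1_{g_j}|<|L^1_{g_{j+1}}|$ for all $j$;
\item[3.]
the same clause is applied at every $N_{g_j}$, and the set of clauses applied
on the way from $N_{g_j}$ to $N_{g_{j+1}}$ does not depend on $j$.
\end{enumerate}
\end{enumerate}
When (a) holds, the nodes can be chosen within any given infinite ancestor
chain.
\end{theorem}

\begin{proof}
Theorem~\ref{th-nec} shows that (b) implies (a). Assume (a). A derivation
containing such nodes is clearly infinite. Conversely, let $D$ be infinite and
take any infinite ancestor chain of $D$; one exists by Lemma~\ref{lem-chain}.
We pass to infinite subsequences three times.

Let $\Sigma$ consist of the function symbols of the program and the top goal.
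Regard each subgoal $A$ of the chain as a data tree over $M=T(\Sigma)$. Its
value at $\pi\neq\varepsilon$ is $A|_\pi$, and its value at the root is
arbitrary. Only finitely many labels occur, and safety of $Z_h$ implies (E3).
By Theorem~\ref{th-tree}, every infinite subsequence of the chain contains a
subgoal and a later $\R$-expansion of it. Ramsey's theorem gives a subsequence
satisfying condition~1.

Up to renaming, there are finitely many atoms of each size over the symbols in
use. So if the sizes in the subsequence are bounded, infinitely many of its
subgoals are variants of each other. Otherwise it has a subsequence of strictly
increasing sizes. This gives condition~2.

Finally, keep infinitely many nodes at which one and the same clause is
applied. Let $\mathcal C$ be the set of clauses applied infinitely often in
$D$. Discard the nodes up to the last application of a clause outside
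$\mathcal C$. Thin out the others so that every clause of $\mathcal C$ is
applied between any two consecutive ones. This gives condition~3. Conditions~1
and~2 persist under taking subsequences.
\end{proof}

By the last sentence of the theorem, $\R$-expansions can be combined with any
other well-quasi-order on the selected atoms. One first extracts an ascending
ancestor chain for that order and then applies the theorem inside it.

\section{Testing Termination of General Logic Programs}

\subsection{Definition of Termination}

Following \cite{SYY00}, we call $P$ \emph{terminating} for a finite set $S_Q$
of queries if $GT_{\leftarrow Q}$ is finite for every $Q\in S_Q$. These trees
are finitely branching, so K\"onig's lemma and Theorem~\ref{th-main} give the
following.

\begin{theorem}
Let $\R$ be a finite set of equational tests. Then $P$ is terminating for $S_Q$
if and only if no derivation for a query in $S_Q$ has an infinite sequence of
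nodes satisfying conditions 1--3 of Theorem~\ref{th-main}.
\end{theorem}

\subsection{An Algorithm for Testing Termination}

As in \cite{SYY00}, we obtain an algorithm by cutting the condition off at a
depth bound $d\geq1$. Fix a finite set $\R$ of decidable equational tests. Call
a finite derivation \emph{suspect} if it has $d+1$ nodes
$N_{g_1},\dots,N_{g_{d+1}}$, none of them its last node, that satisfy
conditions 1--3 restricted to these nodes. This property is decidable.

\begin{algorithm}\label{alg}
The input is a program $P$ and a finite set $S_Q$ of non-floundering queries.
For each $Q\in S_Q$, construct $GT_{\leftarrow Q}$ depth-first. If the
derivation leading to a new node is suspect, return it and stop. If all the
trees are completed, return \emph{Yes}.
\end{algorithm}

\begin{theorem}\label{th-alg}
Algorithm~\ref{alg} halts. If it returns Yes, then $P$ is terminating for
$S_Q$. If $P$ is not terminating for $S_Q$, it returns a suspect derivation.
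\end{theorem}

\begin{proof}
A run that did not halt would construct an infinite, finitely branching tree,
and hence every node of some infinite derivation. By Theorem~\ref{th-main}, a
finite prefix of this derivation is suspect, so the run would have stopped
there. The answer Yes is given only after all trees have been completed, in
which case they are finite. The last assertion follows from the first two.
\end{proof}

Since termination is undecidable, some terminating programs have suspect
derivations. The nodes witnessing a suspect derivation also form a chain of
loop goals and of homeomorphic embeddings. So, for the same chain length, the
new pattern causes no false alarm that either of those patterns avoids. The
next lemma shows how the equality test removes false alarms.

\begin{lemma}\label{lem-rigid}
Let equality belong to $\R$, and let $A\ex B$. Then $|A[k]|\leq|B[k]|$ for
every $k$. If $|A[k]|=|B[k]|$ and $B[l]=B|_{k\pi}$, then $A[l]=A|_{k\pi}$ and
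$|A[l]|=|B[l]|$.
\end{lemma}

\begin{proof}
Let $h$ be a witnessing embedding. By (E1), $h(k)=k$ for every argument place
$k$. By (E2), $h$ maps the positions extending $k$ in $A$ injectively to those
extending $k$ in $B$. This proves the first assertion.

If the two sizes agree, this map is a bijection preserving labels and
lexicographic order. Then $A[k]$ and $B[k]$ differ at most in the variables at
their leaves, and $h$ is the identity on their positions. Condition (E3),
applied to the positions $l$ and $k\pi$, gives $A[l]=A|_{k\pi}$. This term has
the same size as $B|_{k\pi}=B[l]$.
\end{proof}

\begin{definition}
A program is \emph{anchored} for $S_Q$ if the following holds whenever
$A\anc B$ are selected atoms with the same predicate in a derivation for a
query in $S_Q$. Either $|B[k]|<|A[k]|$ for some $k$, or each $B[l]$ with
$|B[l]|>|A[l]|$ is a subterm of some $B[k]$ with $|B[k]|=|A[k]|$.
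\end{definition}

The definition allows an argument to grow towards a bound held in another
argument. The bound may itself be computed during the derivation.

\begin{theorem}\label{th-exact}
Let equality belong to $\R$, and let $P$ be positive and anchored for $S_Q$.
Then, for every $d\geq1$, Algorithm~\ref{alg} returns Yes if and only if $P$ is
terminating for $S_Q$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th-alg}, it suffices to show that a suspect derivation implies
non-termination. Let $A=L^1_{g_1}$ and $B=L^1_{g_2}$. By
Lemma~\ref{lem-rigid}, no argument is smaller in $B$ than in $A$. Since $P$ is
anchored, the same lemma shows that none is larger. So $|A|=|B|$, and by
condition~2 the two atoms are variants.

Since $A\anc B$ and selection is left-most, the steps from $N_{g_1}$ to
$N_{g_2}$ resolve only $A$ and its descendants. The same clauses can therefore
be applied from $N_{g_2}$, and they lead to a further selected variant of $A$.
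As $P$ is positive, none of these steps is pruned. Repeating them gives an
infinite derivation.
\end{proof}

The added precision has a cost: deciding $A\sqsubseteq_{\{=\}}B$ is
NP-complete. Membership in NP is clear. For hardness, take an instance of
three-dimensional matching \cite{Kar72} and regard its elements as variables.
Let $B=p([a,e(\tau_1),\dots,e(\tau_m)])$ list its triples. Let $A$ have the
same form, with $k$ triples made of $3k$ distinct variables. Then
$A\sqsubseteq_{\{=\}}B$ holds exactly when $k$ of the $\tau_i$ are pairwise
disjoint.

\subsection{Examples}

Throughout this subsection $\R=\{=\}$ and $d=1$.

\begin{example}
On the program $P_1$ of Example~\ref{eg-counter}, Algorithm~\ref{alg} stops
after three resolution steps, because $A_1\sqsubseteq_{\{=\}}A_2$.
\end{example}

\begin{example}\label{eg-up}
The following program counts up to a bound. It is a pure analogue of
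\cite[Example~4.7]{SYY00}, where the depth bound had to be as large as the
bound in the query.
\[
\begin{array}{ll}
P_2:\quad & \mathit{up}(X,N)\leftarrow \mathit{lt}(X,N),\ \mathit{up}(s(X),N).\\
& \mathit{lt}(0,s(Y)).\\
& \mathit{lt}(s(X),s(Y))\leftarrow \mathit{lt}(X,Y).
\end{array}
\]
The query $\mathit{up}(0,s^n(0))$ terminates. Its tree contains the ancestor
chain $\mathit{up}(s^i(0),s^n(0))$, $0\leq i\leq n$. Consecutive members are
related as expanded variants, as loop goals and by homeomorphic embedding. From
$i=1$ on, the same set of clauses is used between them. So each of these
patterns, with any fixed depth bound, gives a false alarm for all large $n$.

The first argument of each of these atoms is a subterm of the unchanged second
argument, and the arguments of $\mathit{lt}$ shrink. Hence $P_2$ is anchored
for the query. By Theorem~\ref{th-exact}, Algorithm~\ref{alg} returns Yes for
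every $n$.
\end{example}

\begin{example}\label{eg-graph}
The following reachability program, with the usual two clauses for
$\mathit{member}$, is taken from \cite[Example~4.6]{SYY00}, where it is
credited to Apt and Pedreschi.
\[
\begin{array}{ll}
P_3:\quad & r(X,Y,E,V)\leftarrow \mathit{member}([X,Y],E).\\
& r(X,Z,E,V)\leftarrow \mathit{member}([X,Y],E),\
  \neg\mathit{member}(Y,V),\ r(Y,Z,E,[Y|V]).
\end{array}
\]
Consider a query $r(x,Z,g,[x])$. Here $x$ is ground and $g$ is the edge list of
any finite graph whose vertices are arbitrary ground terms. The tree is finite,
since no vertex is visited twice.

Suppose that $A\anc B$ are $r$-subgoals. Then $A[3]=B[3]=g$, the term $B[1]$
occurs in $g$, and $A[1]\neq B[1]$. By Lemma~\ref{lem-rigid}, $B$ is not an
$\R$-expansion of $A$. Along a chain of $\mathit{member}$-subgoals the second
argument shrinks. So Algorithm~\ref{alg} returns Yes for every such graph.

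In contrast, on the path $0\to s(0)\to\cdots\to s^n(0)$ with $x=0$, the
$r$-subgoals form a chain of length $n+1$ for each of the three earlier
patterns.
\end{example}

\section{Related Work}

\subsection{Work on Termination Analysis}

Generalized SLDNF-trees, the form of the characterization, the conditions on
sizes and clause sets, and the scheme of Algorithm~\ref{alg} are due to Shen,
Yuan and You \cite{SYY00}. The later paper \cite{SYYSY03} notes that expanded
variants are not transitive and proves the characterization by loop goals. The
requirement that one clause be applied at all nodes of the chain appears in the
LP-check of \cite{SDV09}. Theorem~\ref{th-main} strengthens the
characterization of \cite{SYYSY03,SDV09} for concrete queries. We have not
treated the moded queries of \cite{SDV09}. Static methods, surveyed in
\cite{DD94}, address a different task, since they prove termination for whole
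classes of queries.

\subsection{Work on Loop Checking and Well-Quasi-Orders}

Bol, Apt and Klop \cite{BAK91} set up the general theory of loop checks.
Leuschel \cite{Leu98} strengthened homeomorphic embedding for logic programs by
taking repeated variables and strict instances into account. These
refinements change nothing on ground atoms, such as the $\mathit{up}$-subgoals
of Example~\ref{eg-up}.

The closest result we know to the case $\R=\{=\}$ is the Kruskal theorem of
Moser and Schett \cite{MS16} for ground acyclic term graphs, which builds on
work of Plump. Their embedding is a partial surjection from the larger graph
onto the smaller one. The idea that sharing may be lost but not gained along an
embedding is thus already present there. Their map need not keep different
arguments apart as (E2) does; for instance, it embeds $f(a,b)$ in
$f(g(a,b),c)$. They do not consider relations other than sharing.

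The topological Kruskal theorem of Goubault-Larrecq \cite{Gou13} allows labels
from a Noetherian space, but its patterns constrain each label separately.
Polynomial relations among unboundedly many values are the subject of
equivariant Hilbert basis theorems, from Cohen \cite{Coh67} to Laudone and
Snowden \cite{LS23} and Ghosh and Lasota \cite{GL24}. We expect that the
polynomial case of Theorem~\ref{th-tree} can also be obtained by their methods,
by associating with each tree the product of the polynomials of its failed
tests. A general equational relation comes with no ring structure, and the
proof by frames needs none. We have not found in the literature a tree theorem
for arbitrary equational relations, or the converse given by
Theorem~\ref{th-nec}.

\section{Conclusions}

For a finite set $\R$ of tests, chains of $\R$-expansions characterize infinite
generalized SLDNF-derivations precisely when all the tests are equational. In
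particular, one may require that distinct subterms stay distinct, but not that
equal subterms stay equal. With decidable equational tests, the resulting
algorithm halts on all non-floundering concrete queries. With the equality
test, it is exact on anchored positive programs at every depth bound.

Two questions remain. Our proof gives no explicit bound on how long a
derivation can run before it becomes suspect. Also, since the expansion test is
NP-complete already for equality, it would be useful to know how much of its
precision a polynomial-time test can retain.

\end{document}
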